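\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}

\begin{document}
\title{\bf Throughput and Delay of Signal-Free Intersection Networks
with Balanced Turning and Widely Dispersed Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of two-direction signal-free intersections with Poisson demand, switch-over headways and first-come-first-serve sequencing. The layout is arbitrary and may contain cycles. We assume that vehicles either go straight or turn symmetrically between streets of equal demand, that there are at most two intersection types, one faster than the other, and that travel times are independent and sufficiently dispersed for the size of the network. We prove that, up to any prescribed margin, the network is stable exactly when each intersection would be stable in isolation. As the dispersion grows, the stationary queues at different intersections become independent and their mean delays converge to the isolated values. The proof uses a convex energy built from the symmetry of the capacity curves. A three-intersection example shows that the stability criterion fails with constant travel times.
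\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can cross an intersection on individual reservations instead of green phases \cite{dresner,miculescu}. The simplest reservation rule is first-come-first-serve (FCFS). Dai and Jin \cite{daijin} modeled it as a queue in which consecutive vehicles keep a headway $\theta_1$ if they come from the same direction and $\theta_2\ge\theta_1$ otherwise. They gave a sufficient condition for stability and a delay bound. Cheng, Tang, Yang and Jin \cite{cheng} gave the exact stability condition in a closely related model. Both works treat one intersection with Poisson arrivals.

In this paper, we ask whether such an analysis remains valid for a street network. There are two reasons for doubt. A congested intersection releases dense platoons, which may congest its neighbors and then return around a block. In the other direction, platoons save switch-overs, so a network might organize itself into signal-like waves and carry more traffic than predicted. We show that neither effect changes the capacity if turning is absent or balanced, there are at most two ordered intersection types, and travel times are sufficiently dispersed.

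FCFS networks with cycles can be unstable although every station has spare capacity \cite{bramson94a,seidman}, even at arbitrarily low load \cite{bramson94b}. The closest positive result is Bramson's theorem \cite{bramson96} for networks of Kelly type, where all customers at a station have the same mean service time. His entropy argument was later adapted to a proportional scheduler \cite{bdw}. The present model is not of Kelly type when $\theta_2>\theta_1$, because the mean headway depends on the current mix of directions. In the traffic literature, grids of CAV intersections have been analyzed under a centrally imposed rhythm \cite{lin}. We know of no earlier capacity theorem for cyclic FCFS networks with switch-over headways.

We follow Bramson's strategy of bounding the total dissipation of a convex function of the flows. The new ingredient is the function. The capacity curve of an intersection is nonlinear, but it is the graph of an involution. A change of variable therefore makes it a straight line, and one change of variable can straighten two nested curves at once. This change of variable determines the energy.

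Independent travel times are a classical model of platoon dispersion \cite{pacey}, and dispersed traffic is known to tend toward Poisson \cite{breiman}. We need a quantitative form of this effect that holds under feedback. We then pass from drift to recurrence and moments as in \cite{daimeyn}.

Our contributions are the following. First, under the three assumptions above, we determine the capacity region up to any prescribed margin. Without turns, the required dispersion is polynomial in the number of intersections. Second, under the same assumptions, we prove that the stationary queues converge to independent isolated intersections as the dispersion grows. This justifies Kleinrock's independence approximation \cite{kleinrock} in that limit. Third, we show that dispersion cannot be dispensed with.

Section \ref{sec:model} defines the network. Section \ref{sec:main} states and proves the theorems. Section \ref{sec:examples} gives examples, and Section \ref{sec:end} concludes.

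\section{Modeling and formulation}
\label{sec:model}

There are $n$ intersections, each with two approaches. The $2n$ approaches are partitioned into ordered lists called \emph{streets}. The first approach of a street is its \emph{entrance}, and the others are \emph{internal}. Vehicles arrive at the entrances as independent Poisson processes. We write $\lambda_e>0$ for the rate of the street containing approach $e$.

Each intersection operates as in \cite{daijin}. If vehicles arrive at times $t_1\le t_2\le\cdots$, they are discharged into the crossing zone at times
\begin{equation}\label{eq:lindley}
d_1=t_1,\qquad d_i=\max\{t_i,\ d_{i-1}+h_i\}.
\end{equation}
Here $h_i=\theta_1>0$ if vehicles $i-1$ and $i$ use the same approach, and $h_i=\theta_2\ge\theta_1$ otherwise. We set $h_1=\theta_1$. Waiting space is unlimited.

A vehicle discharged at intersection $v$ turns onto the other street with probability $q_v\in[0,1)$. It then travels to the next approach of its street, or leaves if that street ends at $v$. All turns and travel times are independent, so vehicles may overtake between intersections. We make three assumptions.
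\begin{itemize}
\item[(A1)] \emph{Balanced turning.} If $q_v>0$, the two streets at $v$ have equal rates. This allows arbitrary demand without turns, and arbitrary $q_v$ under uniform demand.
\item[(A2)] \emph{Two ordered types.} Each intersection has headways $(\theta_1^{f},\theta_2^{f})$ or $(\theta_1^{s},\theta_2^{s})$, where $\theta_1^f<\theta_1^s$ and $\theta_2^f\le\theta_2^s$. One of the types may be unused.
\item[(A3)] \emph{Dispersion.} The time from discharge to arrival at an internal approach $e$, crossing time included, is $D$ times a random variable with density $\varphi_e$. This density vanishes outside $[1,\tau]$ and has total variation at most $B$ on $\mathbb R$.
\end{itemize}
Increasing $D$ is equivalent to shrinking the headways and raising the demand in proportion, with travel times fixed.

Let $R_{e'e}$ be the probability that a vehicle discharged from $e'$ goes next to $e$. By (A1),
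\begin{equation}\label{eq:R}
\sum_eR_{e'e}\le1,\qquad \sum_{e'}R_{e'e}=1\ \text{ for internal }e,\qquad
R_{e'e}>0\Rightarrow\lambda_{e'}=\lambda_e .
\end{equation}
Every vehicle eventually leaves, so $R$ has spectral radius below one, and $\lambda_e$ is the nominal flow through $e$. Let $g$ be the largest entry of $(I-R)^{-1}$. Without turns, $g=1$.

For an intersection $v$ with approaches $e,\bar e$ and headways $\theta_1,\theta_2$, define
\begin{equation}\label{eq:w}
w_v(a,b)=\theta_1(a+b)+(\theta_2-\theta_1)\frac{2ab}{a+b},\qquad
\rho_v=w_v(\lambda_e,\lambda_{\bar e}),
\end{equation}
with $w_v(0,0)=0$. This is the headway needed per unit time by independent Poisson streams of rates $a,b$. The function $w_v$ is concave and homogeneous of degree one, with partial derivatives in $[\theta_1,2\theta_2-\theta_1]$. The condition $\rho_v<1$ is the exact criterion for an isolated intersection (compare \cite[Theorem 1]{cheng}). It is implied by the criterion of \cite{daijin}, since $2ab/(a+b)\le\max\{a,b\}$.

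\section{Throughput and delay}
\label{sec:main}

Let $N(t)$ be the number of vehicles in the network, which starts empty. The network regenerates whenever it has stayed empty for the length of the largest headway. We call it \emph{stable} if the regeneration cycles have finite mean length and $N$ has finite stationary mean. By Little's law, the average delay is then finite.

\begin{Theorem}\label{thm:capacity}
Assume (A1)--(A3) and let $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\varepsilon,\tau,B,g$, the headways, and the smallest and largest $\lambda_e$, such that the following hold for all $D\ge Cn^8$.
\begin{itemize}
\item[(i)] If $\rho_v\le1-\varepsilon$ for every $v$, the network is stable, and the stationary mean of $N$ is at most $CnD$.
\item[(ii)] If $\rho_v\ge1+\varepsilon$ for some $v$, then $\liminf_{t\to\infty}\E N(t)/t>0$.
\end{itemize}
\end{Theorem}

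\begin{Theorem}\label{thm:delay}
Fix a network satisfying (A1)--(A3) with all $\rho_v<1$, and let $D\to\infty$. The stationary numbers of vehicles waiting at the approaches converge jointly, in distribution and with all moments, to those of $n$ independent isolated intersections with Poisson rates $\lambda_e$. The mean wait at each approach converges to its isolated value. At an intersection where both rates equal $\lambda$, this value is
\begin{equation}\label{eq:PK}
\frac{\lambda(\theta_1^2+\theta_2^2)}{2\big(1-\lambda(\theta_1+\theta_2)\big)} .
\end{equation}
\end{Theorem}

The idea of the proof is to assign to a flow $a$ on approach $e$ an energy $f_e(a)\ge0$ that vanishes at $\lambda_e$. No energy enters the network, and travel and turning cannot create any. An intersection exchanges energy for waiting time at a fixed rate $\gamma_v$, whatever the mix of directions, and it dissipates energy whenever its waiting time changes. Persistent oscillations are therefore impossible.

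Below, $c$ and $C$ are positive constants depending only on the parameters listed in Theorem \ref{thm:capacity}. Constants $C_p$ also depend on $p\ge1$, and $\|\cdot\|_p$ is the $L^p$ norm. We take $\tau$ to be an integer and $D\ge8$, and put $a_{\max}=\max\{1/\theta_1^f+B,\ \max_e\lambda_e\}$.

\subsection{The energy}

\begin{Lemma}\label{lem:energy}
There are convex functions $f_e\ge0$ on $[0,a_{\max}]$ and numbers $|\gamma_v|\le C$ with the following properties. The function $f_e$ depends on $e$ only through $\lambda_e$, vanishes at $\lambda_e$, and satisfies $|f_e(a)-f_e(b)|\le C|a-b|^{3/4}$. If $e,\bar e$ are the approaches of $v$, $w_v(u,\bar u)=1$, and $xu,x\bar u\in[0,a_{\max}]$, then
\begin{equation}\label{eq:key}
x\big[f_e(u)+f_{\bar e}(\bar u)\big]+\gamma_v(x-1)+c(x-1)^2\le f_e(xu)+f_{\bar e}(x\bar u).
\end{equation}
If $\rho_v\le1-\varepsilon$, then $\gamma_v\ge c$.
\end{Lemma}

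\noindent\emph{Proof.}
For each type, the curve $w=1$ is the graph of a decreasing bi-Lipschitz map of $[0,1/\theta_1]$ onto itself. This map is an involution because $w$ is symmetric. Call the two maps $\sigma_f,\sigma_s$ and their fixed points $z_f,z_s$. By (A2), $z_s<z_f$, and $\sigma_s\le\sigma_f-\eta$ on $[0,1/\theta_1^s]$ for some $\eta>0$. Define $P$ on $[0,1/\theta_1^f]$ recursively by
\[
P(a)=\begin{cases}
a,& z_s\le a\le z_f,\\
2z_f-P(\sigma_f(a)),& a>z_f,\\
2z_s-P(\sigma_s(a)),& a<z_s.
\end{cases}
\]
Until the argument reaches $[z_s,z_f]$, the last two cases alternate, and $\sigma_s(\sigma_f(a))\le a-\eta$. So the recursion has bounded depth. The points of depth at most $j$ form an interval, and induction on $j$ shows that $P$ is increasing and bi-Lipschitz on it. Extend $P$ to $[0,a_{\max}]$ with slope one.

One of $a,\sigma_f(a)$ is at least $z_f$, and one of $a,\sigma_s(a)$ is at most $z_s$. Hence, with $\kappa_v=2z_f$ or $2z_s$ according to the type of $v$,
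\begin{equation}\label{eq:straight}
P(u)+P(\bar u)=\kappa_v\qquad\text{whenever }w_v(u,\bar u)=1 .
\end{equation}
Now set
\[
f_e(a)=\int_{\lambda_e}^a\frac{a-z}{z}P'(z)\,dz,\qquad
\gamma_v=\kappa_v-P(\lambda_e)-P(\lambda_{\bar e}).
\]
Then $f_e(\lambda_e)=f_e'(\lambda_e)=0$ and $f_e''\ge c$ almost everywhere. Also $|f_e'(a)|\le C(1+|\log a|)$, which gives the H\"older bound. Since $uf_e'(u)-f_e(u)=P(u)-P(\lambda_e)$, strong convexity at $u$ gives
\[
f_e(xu)\ge xf_e(u)+(x-1)\big[P(u)-P(\lambda_e)\big]+c(x-1)^2u^2 .
\]
This extends to $u=0$ by continuity. Adding the same inequality for $\bar e$, and using \eqref{eq:straight} and $u^2+\bar u^2\ge c$, proves \eqref{eq:key}. The last claim follows from \eqref{eq:straight} at the point $(\lambda_e,\lambda_{\bar e})/\rho_v$.
\hfill$\square$

\medskip
With one type, $P(a)=a-\sigma_f(a)$ would suffice. If $\theta_1=\theta_2$, one can take $P(a)=a$, which recovers the entropy of \cite{bramson96}.

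\subsection{Random fluctuations}

From now on we measure time in units of $D$. Headways become $\theta_1/D$ and $\theta_2/D$, entrance rates become $D\lambda_e$, and travel times have densities $\varphi_e$. A vehicle's turn and travel time are drawn at its discharge. Let $\mathcal F_s$ be the history up to time $s$, including these draws.

Let $A_e(s,t]$ be the number of arrivals at $e$ in $(s,t]$, divided by $D$. Let $H_v(s,t]$ be the sum of the headways $h_i$ of the vehicles arriving at $v$ in $(s,t]$. Put $W_v(t)=(d-t)^+$, where $d$ is the discharge time of the last vehicle to reach $v$ by time $t$, and put $X=\sum_vW_v$. Then $cDX\le N\le CD(X+n)$. Unrolling \eqref{eq:lindley} gives
\begin{equation}\label{eq:unroll}
d_k=\max_{i\le k}\big(t_i+H_v(t_i,t_k]\big),
\end{equation}
and hence, with an error of at most $C/D$,
\begin{equation}\label{eq:reflect}
W_v(t)=\max\Big\{W_v(s)+H_v(s,t]-(t-s),\ \sup_{s\le r\le t}\big(H_v(r,t]-(t-r)\big)\Big\}.
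\end{equation}

Let $\mu_e$ be the measure with mass $1/D$ at each discharge time from $e$. Define the \emph{intensity} $a_e$ to be $\lambda_e$ at an entrance, and otherwise
\[
a_e=\sum_{e'}R_{e'e}\,\varphi_e*\mu_{e'} .
\]
The discharge times $d_i$ of one intersection are at least $\theta_1^f/D$ apart. Comparing a sum with an integral therefore gives $a_e\le a_{\max}$. For an interval $J$ of length $\Delta\ge1/D$, the translates $J-d_i$ split into at most $CD\Delta$ families of disjoint intervals. Thus, writing $\operatorname{osc}=\sup-\inf$,
\begin{equation}\label{eq:osc}
\sum_i\operatorname{osc}_J\varphi_e(\cdot-d_i)\le CD\Delta,\qquad \operatorname{osc}_J a_e\le C\Delta .
\end{equation}
For integers $m$ and $s\le t$, define the errors
\begin{align*}
\xi_v(m)&=\frac1D+\sup_{m\le r\le m+1}\bigg\{\sum_{e\text{ at }v}\Big|A_e(m,r]-\int_m^ra_e\Big|
+\Big|H_v(m,r]-\int_m^rw_v(a_e,a_{\bar e})\Big|\bigg\},\\
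\Err(s,t)&=\sum_v\sum_{m=s}^{t-1}\big(\xi_v(m)^{3/4}+\xi_v(m)^2\big).
\end{align*}

We use two standard concentration bounds \cite{freedman,mcdiarmid}.
\begin{itemize}
\item[(F1)] Let $Z$ be a sum of adapted $0$--$1$ variables whose conditional means add up to $\Lambda\le\Lambda_0$, where $\Lambda_0$ is a constant. Then $\|Z-\Lambda\|_p\le C_p(1+\sqrt{\Lambda_0})$, and $\E\exp(zZ)\le\exp((\exp z-1)\Lambda_0)$ for $z\ge0$. The same holds for a Poisson variable of mean $\Lambda$.
\item[(F2)] In a uniformly random ordering of $k$ symbols of one kind and $l$ of another, the number of changes of kind differs from $2kl/(k+l)$ by more than $y$ with probability at most $2\exp(-cy^2/(k+l))$.
\end{itemize}

\begin{Lemma}\label{lem:error}
Conditionally on $\mathcal F_s$, we have $\|\xi_v(m)\|_p\le C_pD^{-1/3}$ for $m\ge s+\tau$, and
\begin{equation}\label{eq:err}
\|\Err(s,t)\|_p\le C_p\,n\big(1+(t-s)D^{-1/4}\big).
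\end{equation}
\end{Lemma}

\noindent\emph{Proof.}
Let $m\ge s+\tau$, and let $J\subset[m,m+1]$ be an interval of length $\Delta\ge1/D$. Suppose a vehicle discharged at time $d$ arrives at $e$ at time $r\in J$. Mark it \emph{regular} with probability $\inf_J\varphi_e(\cdot-d)/\varphi_e(r-d)$, and \emph{irregular} otherwise. Mark all entrance arrivals regular.

Given that a vehicle arrives at $e$ during $J$ and is regular, its arrival time is uniform on $J$. This time has no influence on the network before $J$ begins. Since travel times are at least one, it also has no influence on which vehicles arrive during $J$. We conclude:
\begin{quote}
(U) Given the evolution before $J$ and the numbers $k_e$ of regular arrivals in $J$, the regular arrival times at all approaches are independent and uniform on $J$.
\end{quote}
The vehicles arriving at an internal approach during $J$ were discharged after time $s$. Apply (F1) to the upstream discharges in chronological order. For all arrivals at $e$ in $J$, we have $\Lambda=D\int_Ja_e\le CD\Delta$. For the irregular arrivals in a fixed subinterval $J'\subset J$, \eqref{eq:osc} gives
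\begin{equation}\label{eq:irregular}
\Lambda\le CD\Delta|J'| .
\end{equation}
So both $A_e(J)$ and $k_e/D$ are within $C_p(\Delta^2+\sqrt{\Delta/D})$ of $\int_Ja_e$ in $L^p$.

By (U), the regular arrivals at $v$ come in uniformly random order. Deleting one irregular vehicle changes $H_v(J)$ by at most $C/D$. Hence (F2) shows that $H_v(J)$ is within the same $L^p$ distance of $w_v(k_e,k_{\bar e})/D$. By \eqref{eq:osc} and the Lipschitz property of $w_v$, the latter may be replaced by $\int_Jw_v(a_e,a_{\bar e})$.

Now divide $[m,m+1]$ into intervals of length $\Delta=1/\lceil D^{1/3}\rceil$ and add their errors. By monotonicity, an incomplete interval contributes at most $C\Delta$ plus the error of the complete one. The total is at most $C_p(\Delta+(D\Delta)^{-1/2})\le C_pD^{-1/3}$.

For $s\le m<s+\tau$, an internal approach receives at most $CD$ vehicles per unit time, so $\|\xi_v(m)\|_p\le C_p$. Minkowski's inequality gives \eqref{eq:err}.
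\hfill$\square$

\subsection{Dissipation in the network}

On each slot $[m,m+1]$, define a fluid waiting time $\overline W_v$ by the right side of \eqref{eq:reflect}, with $s=m$ and with $H_v$ replaced by the integral of $w_v(a_e,a_{\bar e})$. Then $\overline W_v(m)=W_v(m)$ and $|\overline W_v-W_v|\le C\xi_v(m)$ on the slot. Put
\begin{equation}\label{eq:Gamma}
\Gamma_v(m)=\xi_v(m)^2+\int_m^{m+1}(\overline W_v')^2,
\qquad\text{so that}\qquad
\operatorname{osc}_{[m,m+1]}W_v\le C\,\Gamma_v(m)^{1/2}.
\end{equation}
For internal $e$, let $v(e)$ be the intersection just upstream of $e$, and put
\[
\mathcal I(s)=\sum_{e\text{ internal}}\int_s^{s+W_{v(e)}(s)+\tau}f_e(a_e)\ \le\ C(X(s)+n).
\]

\begin{Lemma}\label{lem:balance}
For any loads and all integers $s<t$, with sums over all $v$ and over $s\le m<t$,
\begin{align}
\sum_v\gamma_vW_v(t)+c\sum_{v,m}\Gamma_v(m)&\le\sum_v\gamma_vW_v(s)+\mathcal I(s)+C\Err(s,t),\label{eq:balance}\\
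\max_e\int_s^t|a_e-\lambda_e|&\le C\Big(X(s)+n+\Err(s,t)+\sum_{v,m}\Gamma_v(m)^{1/2}\Big).\label{eq:L1}
\end{align}
\end{Lemma}

\noindent\emph{Proof.}
\emph{Step 1: one intersection.} Fix $v$ and $m$, and write $\xi=\xi_v(m)$. The map $\Phi(r)=r+\overline W_v(r)$ is nondecreasing and Lipschitz. Almost everywhere, $\Phi'=w_v(a_e,a_{\bar e})$ where $\overline W_v>0$, and $\Phi'=1$ where $\overline W_v=0$. So the image of the measure $a_e(r)\,dr$ under $\Phi$ has a density $u_e\le a_{\max}$, given by $u_e(\Phi)\Phi'=a_e$.

Where $\overline W_v>0$ and $\Phi'>0$, the pair $(u_e(\Phi),u_{\bar e}(\Phi))$ lies on the curve $w_v=1$, and we apply \eqref{eq:key} with $x=\Phi'$. Where $\Phi'=0$, both intensities vanish, and we apply \eqref{eq:key} with $x=0$ and any point of the curve. Where $\overline W_v=0$, output equals input. Integration over the slot gives
\begin{equation}\label{eq:node}
\sum_{e\text{ at }v}\int f_e(u_e)+\gamma_v\big[W_v(m+1)-W_v(m)\big]+c\Gamma_v(m)
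\le\sum_{e\text{ at }v}\int_m^{m+1}f_e(a_e)+C(\xi+\xi^2).
\end{equation}
The same change of variable gives
\begin{equation}\label{eq:nodeL1}
\int|u_e-\lambda_e|=\int_m^{m+1}|a_e-\lambda_e\Phi'|\le\int_m^{m+1}|a_e-\lambda_e|+C\Gamma_v(m)^{1/2}.
\end{equation}
The integrals involving $u_e$ are over $[\Phi(m),\Phi(m+1)]$.

The vehicles that actually arrive in the slot are discharged in
\[
I_m=\big(m+W_v(m),\ m+1+W_v(m+1)\big].
\]
This interval starts at $\Phi(m)$ and ends within $C\xi$ of $\Phi(m+1)$. Truncate $u_e$, or extend it by the value $\lambda_e$, so that its domain is $I_m$. The bounds \eqref{eq:node} and \eqref{eq:nodeL1} remain valid.

A vehicle arriving at time $r$ is discharged within $C\xi$ of $\Phi(r)$. The scaled arrival counts are within $\xi$ of the integrated intensity, and $u_e$ is bounded. Therefore the distribution functions of $\mu_e|_{I_m}$ and $u_e\mathbf 1_{I_m}$ differ by at most $C\xi$. Integration by parts gives, for any of the travel densities $\varphi$,
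\begin{equation}\label{eq:conv}
\big|\varphi*(\mu_e|_{I_m})-\varphi*(u_e\mathbf 1_{I_m})\big|\le C\xi .
\end{equation}
This difference vanishes outside an interval of length $C(1+\xi)$.

\emph{Step 2: one link.} At each $v$, the intervals $I_s,\dots,I_{t-1}$ partition $(s+W_v(s),t+W_v(t)]$. Join the pieces into one function $u_e$ on this interval. Let $e$ be internal and $s+W_{v(e)}(s)+\tau<r\le t$. Then $a_e(r)$ equals
\[
\sum_{e'}R_{e'e}\,(\varphi_e*u_{e'})(r)
\]
plus a weighted sum of the differences in \eqref{eq:conv}. By \eqref{eq:R}, the displayed expression is an average of values of functions $u_{e'}$ for which $f_{e'}=f_e$. Apply Jensen's inequality to this average. Bound the effect of the differences by the H\"older property and the subadditivity of $y\mapsto y^{3/4}$. Since $(1+\xi)\xi^{3/4}\le C(\xi^{3/4}+\xi^2)$, integrating over $r$ and summing over $e$ gives
\begin{equation}\label{eq:link}
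\sum_e\int_s^tf_e(a_e)\le\mathcal I(s)+\sum_{e'}\int f_{e'}(u_{e'})+C\Err(s,t).
\end{equation}
Here we used $\sum_eR_{e'e}\le1$, and $f_e(a_e)=0$ at entrances.

\emph{Step 3: summation.} Sum \eqref{eq:node} over $v,m$ and use \eqref{eq:link}. The energies of the $u_e$ cancel, leaving \eqref{eq:balance}.

Next let $y_e=\int_s^t|a_e-\lambda_e|$. Repeat Step 2 with $|\cdot-\lambda_e|$ in place of $f_e$, and use \eqref{eq:nodeL1}. This gives $y_e\le\sum_{e'}R_{e'e}y_{e'}+b_e$, where $b_e\ge0$ and $\sum_eb_e$ is bounded by the right side of \eqref{eq:L1}. Hence $y_e\le g\sum_{e'}b_{e'}$, which proves \eqref{eq:L1}.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:capacity}}

\emph{Instability.} Let $\rho_v\ge1+\varepsilon$, and put $Z=X(t)+n+\Err(0,t)$ for integer $t$. By \eqref{eq:balance}, the sum of all the $\Gamma$'s up to time $t$ is at most $CZ$. By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
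\[
H_v(0,t]\ge\rho_vt-C\big(Z+\sqrt{ntZ}\big).
\]
On the other hand, $H_v(0,t]\le t+W_v(t)+C$. Thus $Z\ge ct/n$ on every sample path. By \eqref{eq:err},
\[
\E X(t)\ge\big(c/n-CnD^{-1/4}\big)t-Cn .
\]
The coefficient of $t$ is positive for $D\ge Cn^8$. Since $X$ decreases at rate at most $n$, the bound extends to real $t$. This proves (ii).

\medskip
\emph{Every queue empties.} Now assume all $\rho_v\le1-\varepsilon$, so that $c\le\gamma_v\le C$. We claim that, for some constant $C_*\ge1$ and all integers $s<t$,
\begin{align}
X(t)+n+\sum_{v,m}\Gamma_v(m)&\le C_*\big(X(s)+n+\Err(s,t)\big),\label{eq:bounded}\\
t-s&\le C_*\big(X(s)+n+\Err(s,t)\big)\quad\text{if some }W_v>0\text{ on all of }[s,t].\label{eq:busy}
\end{align}
The first bound follows from \eqref{eq:balance}. For the second, let $\alpha_e=\int_s^ta_e$. A vehicle contributing to $\alpha_e$ at an internal approach was discharged upstream during $[s-\tau,s]$, or was waiting there at time $s$, or arrived there during $(s,t]$. Thus
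\[
\alpha_e\le\sum_{e'}R_{e'e}\alpha_{e'}+C\Big(1+W_{v(e)}(s)+\sum_m\xi_{v(e)}(m)\Big).
\]
Solving these inequalities gives $\alpha_e\le\lambda_e(t-s)+C(X(s)+n+\Err(s,t))$. By concavity and homogeneity of $w_v$,
\[
H_v(s,t]\le w_v(\alpha_e,\alpha_{\bar e})+\Err(s,t)\le\rho_v(t-s)+C\big(X(s)+n+\Err(s,t)\big).
\]
If $W_v>0$ on $[s,t]$, then $t-s\le W_v(s)+H_v(s,t]$. This proves \eqref{eq:busy}.

\medskip
\emph{A quiet block.} Start from any state. Let $x\ge X(0)+n$, $L=\lceil4C_*^2x\rceil$ and $T=KL$, where $K$ is a positive integer. Suppose $\Err(0,T)\le x$, and divide $[0,T]$ into $K$ blocks of length $L$. By \eqref{eq:bounded} and \eqref{eq:busy}, each $W_v$ vanishes somewhere in each block. By \eqref{eq:bounded}, some block has $\sum_{v,m}\Gamma_v(m)\le2C_*x/K$. By \eqref{eq:Gamma} and Cauchy--Schwarz,
\begin{equation}\label{eq:quiet}
X\le Cx\sqrt{n/K}\qquad\text{throughout that block.}
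\end{equation}

\emph{Drift.} Take $x=X(0)+n$ and $K=\lceil Cn\rceil$, with $C$ so large that the bound in \eqref{eq:quiet} is at most $x/(4C_*)$. If $\Err(0,T)\le x$, apply \eqref{eq:bounded} from the start of the quiet block. Otherwise apply it from time $0$. In both cases,
\[
X(T)+n\le x/4+C_*n+2C_*\Err(0,T).
\]
Since $T\le Cnx$, \eqref{eq:err} gives
\begin{equation}\label{eq:drift}
\|X(T)+n\|_p\le x/2+C_pn\qquad\text{for }D\ge C_pn^8 .
\end{equation}

\emph{Recurrence and moments.} Iterate this construction. We obtain stopping times $T_j$ and values $x_j=X(T_j)+n$ with $cnx_j\le T_{j+1}-T_j\le Cnx_j$. By \eqref{eq:drift} with $p=1$, the mean time to reach $\{X\le Cn\}$ is at most $Cnx_0$. From this set, the network regenerates within a fixed time with probability bounded below, since it suffices that no vehicle enters or turns during that time. After a failed attempt, $X$ has bounded mean. So the regeneration cycles have finite mean, and a stationary law exists.

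For $p\ge2$, \eqref{eq:drift} gives $\sup_j\|x_j\|_p\le C_pn$ from the empty start. By \eqref{eq:Gamma}, \eqref{eq:bounded} and \eqref{eq:err},
\[
\E\int_{T_j}^{T_{j+1}}X^{p-1}\le C_p\,n\,\E x_j^p\le C_p\,n^{p+1}.
\]
Each step lasts at least $cn^2$. Taking long-run time averages, we obtain in stationarity
\begin{equation}\label{eq:moments}
\E X^{p-1}\le C_pn^{p-1}\qquad\text{for }D\ge C_pn^8 .
\end{equation}
The case $p=2$ and the bound $N\le CD(X+n)$ prove (i).
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:delay}}

Work with the stationary process. Constants may now depend on the network, but not on $D$. Call an event \emph{overwhelming} if its complement has probability $O(D^{-k})$ for every $k$.

\emph{Step 1: the intensities are nearly constant.} Suppose $X\le\eta$ and all $\xi_v\le\eta$ on an interval $[s,t]$ with integer endpoints. Then $\mu_e(J)$ and $\int_Ja_e$ differ by $O(\eta)$ for every subinterval $J$ of length at most $\tau$. Integration by parts and \eqref{eq:R} give
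\[
a_e-\lambda_e=\sum_{e'}R_{e'e}\,\varphi_e*(a_{e'}-\lambda_{e'})+O(\eta)\qquad\text{on }[s+\tau+1,t].
\]
Since $R$ has spectral radius below one, iteration yields
\begin{equation}\label{eq:forget}
|a_e(r)-\lambda_e|\le C\eta+C\exp(-c(r-s)),\qquad s\le r\le t .
\end{equation}

In the quiet-block construction, take $x=D^{0.01}$ and $K=\lceil D^{0.04}\rceil$, so that $T=O(D^{0.05})$. Consider the event that $X(0)+n\le x$ and all $\xi_v(m)\le D^{-1/4}$ for $0\le m<T$. It is overwhelming by \eqref{eq:moments} and Lemma \ref{lem:error}. On this event $\Err(0,T)=o(1)$, and \eqref{eq:quiet} gives $X=o(1)$ on a block whose length tends to infinity.

Let $s$ be an integer nearest the middle of that block. By \eqref{eq:forget}, $\mathcal I(s)=o(1)$. Then \eqref{eq:balance} and \eqref{eq:Gamma} give $X=o(1)$ on all of $[s,T]$. A second use of \eqref{eq:forget} gives $a_e=\lambda_e+o(1)$ on $[T-1,T]$. All these bounds are deterministic.

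Choose $\Delta\to0$ such that $D\Delta$ is an integer and $\Delta^2$ exceeds both these bounds and $D^{-1/4}$. Mark the arrivals in $J=(T-\Delta,T]$ as in Lemma \ref{lem:error}. By the above, \eqref{eq:irregular} and (F1), the event
\[
G=\big\{X(T-\Delta)\le\Delta^2,\quad |k_e/(D\Delta)-\lambda_e|\le C\Delta\ \text{ for all }e\big\}
\]
is overwhelming. It is determined by the data conditioned on in (U).

\emph{Step 2: recent arrivals are nearly Poisson.} Return to the original time unit and move the origin to the end of $J$, so that $J=(-D\Delta,0]$. Fix $u$. By (U) and the Poisson limit of the binomial law, the regular arrivals in $(-u,0]$ converge jointly, in total variation, to independent Poisson processes of rates $\lambda_e$. By \eqref{eq:irregular}, the expected number of irregular arrivals in $(-u,0]$ is at most $C\Delta u\to0$.

\emph{Step 3: earlier arrivals do not matter.} Put $\eta=(1-\max_v\rho_v)/2$. For an integer $u\le D\Delta$, let $G_u$ be the event that $G$ holds and $H_v(-l,0]\le(1-\eta)l$ for all $v$ and all integers $l\in[u,D\Delta]$. On $G$, the regular counts in $(-l,0]$ are conditionally binomial with means $(\lambda_e+o(1))l$. Apply Chernoff's bound to these counts, (F2) to their order, and (F1) with \eqref{eq:irregular} to the irregular arrivals. Summing over $l$ gives, for large $D$,
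\begin{equation}\label{eq:tail}
\Pr(G\setminus G_u)\le C\exp(-cu).
\end{equation}

Let $u\ge1/\eta$ and $\Delta\le\eta$. On $G_u$, every arrival time $t_i\le-u$ at $v$ satisfies $t_i+H_v(t_i,0]\le0$. For $t_i\in J$, this follows by taking $l=\lceil-t_i\rceil$. For earlier $t_i$, \eqref{eq:unroll} bounds the left side by $-D\Delta+D\Delta^2+(1-\eta)D\Delta\le0$. By \eqref{eq:unroll}, the queues at time $0$ are then unchanged if all arrivals up to time $-u$ are deleted. Each holds at most $u/\theta_1^f$ vehicles.

The same truncation estimate holds for isolated intersections with Poisson input. Letting $D\to\infty$ and then $u\to\infty$, Step 2 gives convergence in distribution. On the overwhelming event $G_{D\Delta}$, the queues have uniformly exponential tails by \eqref{eq:tail}. Off this event they are at most $N$, whose moments grow polynomially in $D$ by \eqref{eq:moments}. Hence all moments converge, and Little's law gives convergence of the mean waits.

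Finally, at an isolated intersection with equal rates $\lambda$, the $h_i$ are independent fair choices between $\theta_1$ and $\theta_2$, independent of the arrival times. Then \eqref{eq:lindley} is the waiting-time recursion of an M/G/1 queue with arrival rate $2\lambda$. The Pollaczek--Khinchine formula gives \eqref{eq:PK}.
\hfill$\square$

\section{Example-based discussion}
\label{sec:examples}

Dai and Jin use headways $(1,2)$ seconds for CAV intersections and $(2,4)$ seconds for conventional ones. These values satisfy (A2), so the theorems cover partial deployment. Under (A1) and in the limit of large dispersion, an intersection must be upgraded if its own conventional load exceeds one, and need not be if that load is below one. Upgrades elsewhere do not affect this decision.

For instance, take a one-way grid with demand $\lambda$ on every street and any turning probabilities $q_v<1$. Its limiting capacity is $1200$ vehicles per hour per street if all intersections are of CAV type, and $600$ if at least one is conventional. At $\lambda=0.15$ vehicles per second, \eqref{eq:PK} gives limiting mean waits of about $0.68$ seconds at a CAV intersection and $15$ seconds at a conventional one.

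Without dispersion, even a network with no cycles can violate the criterion.

\begin{Proposition}
With constant travel times, there is a network of three intersections with headways $(1,2)$, no turns and $\rho_v=0.96$ at every intersection, in which $\liminf_{t\to\infty}\E N(t)/t>0$.
\end{Proposition}

\noindent\emph{Proof.}
Take four streets of rate $\lambda=0.32$. Streets 1 and 2 start at the first intersection, and streets 3 and 4 start at the second. Streets 1 and 3 then meet at the third. The first two intersections are stable. Their outputs therefore agree, after a finite time, with independent stationary processes, which we use to compute long-run rates.

Between consecutive vehicles of street 1 there are $M$ vehicles of street 2, where $\Pr(M\ge j)=2^{-j}$. The gap $Y$ between the two discharges is at least $1$ if $M=0$, and at least $M+3$ otherwise. For an independent gap $Y'$ of street 3,
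\[
\E\min\{Y,Y'\}\ge1+\frac34+\sum_{j\ge2}4^{-j}=\frac{11}6 .
\]
A fixed interval of length $y$ contains a point of the stationary stream of street 3 with probability $\lambda\E\min\{y,Y'\}$. Each gap of street 1 that contains such a point causes two switch-overs. The mean headway needed per unit time at the third intersection is thus at least
\[
2\lambda+2\lambda^2\cdot\frac{11}6>1.01 .
\]
Its expected backlog grows linearly.
\hfill$\square$

\section{Concluding remarks}
\label{sec:end}

Under balanced turning, with at most two ordered intersection types and sufficiently dispersed travel times, a network of FCFS signal-free intersections can be analyzed one intersection at a time. The isolated criterion gives the capacity up to any prescribed margin, and the isolated delays are exact in the limit of large dispersion. Cycles in the layout change neither conclusion.

The threshold $Cn^8$ is far above the dispersion of real streets, and we have not optimized it. The proposition shows only that dispersion cannot be omitted altogether. The proof also does not cover unbalanced turning, three or more intersection types, or limited waiting space. Finding the least sufficient dispersion and treating these extensions remain open here.

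\end{document}
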